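# Compressed Reachability Estimation: Near-Optimal Bellman Recursions for the Expected Worst Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability-based safe reinforcement learning judges a trajectory by its worst constraint violation. Ganai et al. (2023) showed that the expectation of this quantity obeys a one-critic Bellman equation in stochastic environments when violations are binary. We determine, up to logarithmic factors, how far this extends to violations of any size in $[0,1]$. We consider recursions with $k$ scalar critics and exact expectations, and measure their worst error over all finite environments and all horizons. For a fixed policy, applying the binary equation at $k$ thresholds gives error $1/(2k+2)$. We prove that this is exactly optimal among affine backups. We then construct a nonlinear backup with error $O(k^{-3/2}\log^5k)$ at every horizon, and show that no backup has error below $k^{-3/2}/24$. The gain is specific to policy evaluation: for the value of the safest policy, the best error is $\Theta(1/k)$.

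## 1 Introduction

Hamilton-Jacobi (HJ) reachability assigns to each state the largest safety loss $h$ that a policy will incur from it. In a deterministic system this value satisfies $V_h(s)=\max\{h(s),V_h(s')\}$, so one critic can represent it [1, 2]. With stochastic transitions the equation fails, because expectation and maximum do not commute. Ganai, Gong, Yu, Herbert and Gao [3, Theorem 1] show that it survives when $h$ is replaced by the violation indicator. The result is their reachability estimation function (REF), on which their algorithm RESPO is built.

The REF does not distinguish a slight violation from a severe one. One can recover magnitudes by keeping a REF for each of many thresholds, or by adding the running maximum to the state [4, 5, 6]. On a uniform grid, either repair stores about $1/\varepsilon$ numbers per state to reach accuracy $\varepsilon$. We ask *whether any Bellman recursion can use fewer*. Classical approximation theory offers better compression for a single step. However, a recursion compresses again at every step, and *these errors could accumulate with the horizon*.

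Our main contributions, for finite environments, losses in $[0,1]$ and exact expectations, are:

- We prove that thresholded REFs are optimal, including the constant, among all affine backups that must work at every horizon. The readout may be an arbitrary function.
- We construct a nonlinear backup that evaluates any fixed policy to accuracy $\varepsilon$ with $O(\varepsilon^{-2/3}\log^{10/3}(1/\varepsilon))$ critics. Neither the backup nor its error bound depends on the environment or the horizon. We show that $\Omega(\varepsilon^{-2/3})$ critics are necessary.
- We show that the value of the safest policy requires $\Theta(1/\varepsilon)$ critics, even with nonlinear backups.

## 2 Related Work

### 2.1 Stochastic Reachability

Dynamic programming for violation probabilities goes back to Abate et al. [7]. For the expected maximum of a real-valued signal, the standard method augments the state with the running maximum. It is used in stochastic control [4], in risk-averse safety analysis [5] and in max-reward reinforcement learning [6]. This method is exact but carries a continuum of values per state. We know of no earlier recursion for this problem with horizon-independent error $o(1/k)$.

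### 2.2 Sketches of Distributions

For additive returns, Rowland et al. [8] and Marthe et al. [9] characterize the expected utilities that are closed under Bellman updates. Rowland et al. also introduce the decode, update and re-encode pattern that we follow. Wenliang et al. [10] study approximate linear backups. The bounds for categorical, quantile and moment representations of size $k$ in [8, 11] are of order $1/k$, with constants that depend on the discount or the range of returns.

The exponent $3/2$ for a *single* compression is classical in the theory of widths [12], and our Theorem 2 adapts the standard lower bound argument. The main new result is that this exponent survives arbitrarily many backups.

Our construction borrows dyadic labels from the q-digest [13] and measurement matrices from [12, 14]. It uses the usual null-space argument of compressed sensing [15]. Charging error to discarded mass comes from the Misra–Gries summary and its mergeable version [16, 17]. In our setting the maximum keeps restoring discarded mass, so a new potential function is needed. The recurrence step in Theorem 1 resembles arguments used for quantum finite automata [18].

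## 3 Preliminaries

### 3.1 Markov Decision Processes

A fixed stationary policy in a finite MDP induces a *chain*: a finite set $\mathcal S$, a safety loss $h:\mathcal S\to[0,1]$ and a transition matrix $P$. Rows of $P$ may sum to less than one, and the missing probability terminates the trajectory. The discounting used to train the REF in [3] is the case $P=\gamma P^\pi$.

**Definition 1.** Let $M_T$ be the maximum of $h(s_t)$ over the times $0\le t<T$ before termination. The *stochastic reachability value* is $V_T(s):=\mathbb E[M_T\mid s_0=s]$, and $V_\infty:=\lim_TV_T$.

### 3.2 Bellman Recursions with $k$ Critics

**Definition 2.** A *$k$-critic recursion* consists of a convex set $K\subseteq\mathbb R^k$ containing $0$, a backup $\Phi:[0,1]\times K\to K$, and a readout $D:K\to\mathbb R$. On a chain it computes
$$W_0\equiv0,\qquad W_T(s)=\Phi\Big(h(s),\ \sum_{s'}P(s'|s)\,W_{T-1}(s')\Big).$$
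Its *error* is the supremum of $|D(W_T(s))-V_T(s)|$ over all chains, states and $T\ge1$. It is *affine* if every $\Phi(h,\cdot)$ is affine.

We assume no regularity of $\Phi$ or $D$. The definition covers all three safety critics in [3]: the cumulative cost, the deterministic reachability value and the REF. The cumulative cost is affine. So is the REF, since $w\mapsto\max\{\mathbb 1_{h>0},w\}$ is either constant or the identity on $[0,1]$.

## 4 Limits of Bellman Recursions for Stochastic Reachability

### 4.1 Comparison with RESPO

Apply the REF recursion to the events $h>j/(k+1)$ for $j=1,\dots,k$. This computes $\phi_j(s)=\Pr(M_T>j/(k+1))$. We call these critics, with the readout $(\frac12+\sum_j\phi_j)/(k+1)$, the *thresholded REFs*.

**Theorem 1.** *Every affine $k$-critic recursion has error at least $1/(2k+2)$. The thresholded REFs attain this bound.*

The lower bound uses arbitrarily long undiscounted trajectories. All proofs are in the appendix.

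### 4.2 Nonlinear Backups

Nonlinearity already helps for $k=1$. The backup $\max\{h,w\}$ used in [2] computes the optimal stopping value $v$. The prophet inequality of Hill and Kertz [19] gives $v\le V_T\le v-v\ln v$. The midpoint of this interval has error at most $1/(2e)<1/4$. The next result limits the possible gain.

**Theorem 2.** *Every $k$-critic recursion has error at least $k^{-3/2}/24$, already at horizon $T=2$.*

In particular, no finite number of critics gives an exact recursion.

## 5 Compressed Reachability Estimation

We represent the law of the worst violation in Section 5.1, compress it in Section 5.2, and define the backup in Section 5.3. Section 5.4 states its guarantee, and Section 5.5 treats optimal control.

### 5.1 Digests

Fix a large integer $m$, and put $L=\lceil2\log_2m\rceil$ and $N=2^L$. We round a loss $h$ to the integer $\eta=\min\{\lfloor Nh\rfloor,N-1\}$.

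For $0\le\ell\le L$, split $\{0,\dots,N-1\}$ into $n_\ell=N/2^\ell$ consecutive *blocks of height $\ell$*, each of size $2^\ell$. A *particle* is a pair $(I,z)$, where $I$ is a block and $z\in\{\min I,\max I\}$. It stands for a maximum that lies in $I$ and is estimated by $z$. There are at most $\min\{N,2n_\ell\}$ particles of height $\ell$.

A *digest* $q=(q_0,\dots,q_L)$ is a probability distribution on particles, listed by height. The terminal digest $q^\circ$ is the point mass at $(\{0\},0)$. We use two linear operations.

- **Promotion** $U$ replaces $(I,z)$ by $(I^+,z')$. Here $I^+$ is the block one height above that contains $I$, and $z'$ is a random endpoint of $I^+$ with mean $z$.
- **Lifting** $\mathrm{Lift}_\eta$ replaces every particle with $\max I<\eta$ by $(\{\eta\},\eta)$ and leaves the others unchanged.

### 5.2 Encoding and Decoding

We use the following theorem of Kashin and Garnaev–Gluskin [12, 14]. For all $1\le m<n$ there is an $m\times n$ matrix whose kernel vectors satisfy
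$$\|v\|_2\le C\sqrt{\ln(en/m)/m}\;\|v\|_1,$$
where $C$ is an absolute constant.

Call height $\ell$ *compressed* if it has more than $m$ particles. For a compressed height, let $A_\ell$ be such a matrix with an all-ones row appended. Then, for an absolute constant $C_0$,
$$A_\ell v=0\quad\Longrightarrow\quad\sum_iv_i=0\ \text{ and }\ \|v\|_2\le\mu\|v\|_1,\qquad\mu:=C_0\sqrt{L/m}.\tag{1}$$
For the other heights, which include height $L$, let $A_\ell$ be the identity.

**Encoding.** Set $a_{-1}(q)=0$ and $a_\ell(q)=q_\ell+Ua_{\ell-1}(q)$. Define
$$\mathrm{Enc}(q):=\big(A_\ell\,a_\ell(q)\big)_{\ell=0}^L .$$
This linear map has at most $(L+1)(m+1)$ coordinates. The critic vector of $q$ is $\mathrm{Enc}(q)-\mathrm{Enc}(q^\circ)$, and $K$ is the set of all such vectors. The readout is $D=\mathbb E_q[z]/N$. It is linear in the critics, because promotion preserves the mean of $z$ and $a_L(q)$ is stored exactly.

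**Decoding.** At each height we keep only the mass that the measurements prove to be present, and promote the rest. Starting from $e_{-1}=0$, define
$$b_\ell=q_\ell+Ue_{\ell-1},\qquad q'_\ell(i)=\min\{b(i):b\ge0,\ A_\ell b=A_\ell b_\ell\},\qquad e_\ell=b_\ell-q'_\ell.\tag{2}$$
We have $0\le e_\ell\le b_\ell$, and $e_\ell=0$ at uncompressed heights. Thus $q'$ is a digest, obtained from $q$ by promoting the masses $e_0,e_1,\dots$ in turn.

**Proposition 1.** *The digest $q'$ is a continuous function of $\mathrm{Enc}(q)$ alone. Moreover, for every set $S$ of at most $1/(16\mu^2)$ particles of height $\ell$,*
$$\|e_\ell\|_\infty\le4\mu\sum_{i\notin S}e_\ell(i).$$

### 5.3 Overall Algorithm

The backup decodes, lifts and encodes again. The lift is switched off when it would move very little mass.

> **Algorithm 1: Compressed backup $\Phi(h,w)$**
>
> 1. Decode $w+\mathrm{Enc}(q^\circ)$ to obtain $q'$.
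> 2. Round $h$ to $\eta$. Let $R$ be the $q'$-mass of particles with $\max I<\eta$.
> 3. Set $\beta=\min\{1,\max\{0,N^2R-1\}\}$.
> 4. Set $q''=(1-\beta)\,q'+\beta\,\mathrm{Lift}_\eta\,q'$.
> 5. Return $\mathrm{Enc}(q'')-\mathrm{Enc}(q^\circ)$.

Given the matrices, one backup solves $O(m^2)$ linear programs with $O(m^2)$ variables each.

### 5.4 Error Analysis

**Theorem 3.** *There is an absolute constant $C_1$ such that, for every $k\ge2$, some $k$-critic recursion with a linear readout has error at most*
$$\varepsilon_k:=C_1k^{-3/2}\log^5k .$$
*For this recursion and every chain, the Bellman equation $W(s)=\Phi(h(s),(PW)(s))$ has a solution $W:\mathcal S\to K$ with $\max_s|D(W(s))-V_\infty(s)|\le\varepsilon_k$. If the chain terminates almost surely from every state, every solution satisfies this bound.*

The same critics also describe the tail of $M_T$. Prefixing a state of loss $x\in[0,1]$ to the chain shows that $D(\Phi(x,W_T(s)))$ is within $\varepsilon_k$ of $\mathbb E\max\{x,M_T\}$. Thus the whole running-maximum value function is recovered.

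### 5.5 Optimal Control

Let $V_T^*(s)$ be the minimum of $\mathbb E M_T$ over history-dependent policies in a finite MDP. Each state may have any finite number of actions. A *control recursion* is as in Definition 2, except that $\Phi$ receives the expected next critic vector of every available action and the error is measured against $V_T^*$.

**Theorem 4.** *Every $k$-critic control recursion has error at least $1/(24k+24)$, and one has error at most $1/(2k+2)$.*

## 6 Discussion and Conclusion

The number of critics needed for accuracy $\varepsilon$ at all horizons is as follows.

| Task | Backups | Critics |
|---|---|---|
| Policy evaluation | affine | exactly $\lceil1/(2\varepsilon)\rceil-1$ |
| Policy evaluation | arbitrary | $\varepsilon^{-2/3}$, up to logarithmic factors |
| Optimal control | arbitrary | $\Theta(1/\varepsilon)$ |

So the Bellman equation of [3], repeated across thresholds, cannot be improved by affine methods, while nonlinear methods improve it polynomially.

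These results concern exact dynamic programming, and the gain is asymptotic in $k$. We do not prove that the compressed backup tolerates sampling noise or function approximation. We leave that question open, together with the exact logarithmic factor.

## A Notation

| Symbol | Meaning |
|---|---|
| $V_T$, $W_T$ | stochastic reachability value, critic vector |
| $\Phi$, $D$ | backup, readout |
| $N=2^L$, $\eta$ | number of loss levels, rounded loss |
| $n_\ell$ | number of blocks of height $\ell$ |
| $q$, $q'$, $q''$ | digest before decoding, after decoding, after lifting |
| $e_\ell$ | mass promoted from height $\ell$ during decoding |
| $\mu$ | kernel constant in (1) |

## B Proofs

### B.1 Theorem 1 with Proof

*Claim: the least error of an affine $k$-critic recursion is $1/(2k+2)$.*

*Proof.* Let $n(x)$ count the thresholds $j/(k+1)$, $1\le j\le k$, that $x\in[0,1]$ exceeds. Then
$$\Big|x-\frac{n(x)+1/2}{k+1}\Big|\le\frac1{2k+2}.\tag{3}$$
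Taking $x=M_T$ and averaging gives the upper bound. For the lower bound, fix an affine recursion with finite error $\varepsilon$.

**Step 1** (a linear readout). For a word $u=h_1\cdots h_T$ over $[0,1]$, let $M(u)$ be its largest letter, with $M(\emptyset)=0$. Put
$$c(u)=\big(1,\ \Phi(h_1,\Phi(h_2,\dots\Phi(h_T,0)\dots))\big),\qquad c(\emptyset)=(1,0).$$
The second component is the critic vector of a path that incurs the losses $u$ and then terminates. The vectors $c(u)$ span a space $E$ of dimension at most $k+1$. Since the backup is affine, there are linear maps $B_u$ on $E$ with $B_uc(u')=c(uu')$. They preserve the first coordinate.

Suppose $\sum_ua_uc(u)=0$ for a finitely supported $a\neq0$. Then $\sum_ua_u=0$, so $2a^+/\|a\|_1$ and $2a^-/\|a\|_1$ are probability distributions with the same mean critic vector. Take two states of loss $0$ that branch into paths with these two distributions. They receive the same critics at all large horizons, so their values differ by at most $2\varepsilon$. This gives
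$$\Big|\sum_ua_uM(u)\Big|\le\varepsilon\|a\|_1 .$$
By the Hahn–Banach theorem there are numbers $|g_u|\le\varepsilon$ such that $\sum_ua_u(M(u)-g_u)=0$ for all such $a$. Hence a linear functional $f$ on $E$ satisfies $|f(c(u))-M(u)|\le\varepsilon$ for every word $u$.

**Step 2** (compactness). For $v\in E$ with first coordinate $v_0$, put $\|v\|=|v_0|+\sup_u|f(B_uv)|$. This seminorm is finite on each $c(u')$, hence on $E$, and no $B_u$ increases it. Replace $E$ by its quotient by the null space of the seminorm. The maps $B_u$, $f$ and $v\mapsto v_0$ all descend to the quotient.

Let $G_x$ be the closure of $\{B_u:M(u)\le x\}$. It is a compact semigroup. Its elements preserve $v_0$, so they are nonzero. Let $\rho(x)\in\{1,\dots,k+1\}$ be the least rank in $G_x$.

**Step 3** (equal ranks force close losses). Suppose $x<y$ and $\rho(x)=\rho(y)$. Choose $B\in G_x$ of rank $\rho(x)$. The closure of $\{(BB_y)^j:j\ge1\}$ is a compact semigroup, so it contains an idempotent $\Pi$.

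The range of $\Pi$ lies in that of $B$. Also $\Pi B\in G_y$, so $\operatorname{rank}\Pi B\ge\operatorname{rank}B$. Thus $\Pi$ restricts to an injective idempotent on the range of $B$, which must be the identity. Hence $\Pi B=B$.

Now $B$ is a limit of maps $B_u$ with $M(u)\le x$, while $\Pi B$ is a limit of maps $B_u$ with $M(u)=y$. Therefore
$$y-\varepsilon\le f(\Pi Bc(\emptyset))=f(Bc(\emptyset))\le x+\varepsilon .$$
The at most $k+1$ level sets of $\rho$ cover $[0,1]$, and each has diameter at most $2\varepsilon$. So $2\varepsilon(k+1)\ge1$. ∎

### B.2 Theorem 2 with Proof

*Claim: every $k$-critic recursion has error at least $k^{-3/2}/24$ at horizon $2$.*

*Proof.* Let $n=2k$. For $0\le i\le n+1$, put $x_i=i/(n+1)$ and $c_i=\Phi(x_i,0)$. Given $f=(f_1,\dots,f_n)$, extended by zero, put $a_i=f_{i-1}-2f_i+f_{i+1}$. Summation by parts gives
$$\sum_ia_i=0,\qquad\sum_ia_i\max\{x_j,x_i\}=\frac{f_j}{n+1}\quad(1\le j\le n).$$

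The vectors $f$ with $\sum_ia_ic_i=0$ form a subspace of dimension at least $n/2$. Its orthogonal projector has trace at least $n/2$, so some diagonal entry, say the $j$th, is at least $1/2$. Normalizing the $j$th column gives an $f$ in the subspace with $\|f\|_2=1$ and $f_j\ge1/\sqrt2$. For this $f$ we have $0<\|a\|_1\le4\sqrt n$.

Take two states of loss $x_j$. They move to a state of loss $x_i$ with probabilities $2a_i^+/\|a\|_1$ and $2a_i^-/\|a\|_1$ respectively, and the trajectory then terminates. The two states have the same $W_2$, but their values differ by
$$\frac{2f_j}{(n+1)\|a\|_1}\ge\frac1{4\sqrt k\,(2k+1)}\ge\frac1{12k^{3/2}} .$$
The error is at least half of this. ∎

### B.3 Proposition 1 with Proof

*Claim: decoding depends continuously on $\mathrm{Enc}(q)$ alone, and $\|e_\ell\|_\infty\le4\mu\sum_{i\notin S}e_\ell(i)$ whenever $|S|\le1/(16\mu^2)$.*

*Proof.* Induction on $\ell$ using (2) gives
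$$a_\ell(q)=b_\ell+Ua_{\ell-1}(q')=a_\ell(q')+e_\ell .$$
Hence $A_\ell b_\ell=A_\ell a_\ell(q)-A_\ell Ua_{\ell-1}(q')$ is determined by $\mathrm{Enc}(q)$ and the lower heights of $q'$. The optimal value of a bounded linear program is continuous on its set of feasible right-hand sides. This proves the first statement.

For the second, we may assume that height $\ell$ is compressed. Write $\sigma=\sum_{i\notin S}e_\ell(i)$. Let $b\ge0$ satisfy $A_\ell b=A_\ell b_\ell$, and put $v=b_\ell-b$. Since $b\ge q'_\ell$, we have $v\le e_\ell$. By (1),
$$\|v\|_1=2\|v^+\|_1\le2\sigma+2\sqrt{|S|}\,\|v\|_2\le2\sigma+\tfrac12\|v\|_1 .$$
So $\|v\|_\infty\le\mu\|v\|_1\le4\mu\sigma$. Finally, $e_\ell(i)$ is the maximum of $v(i)$ over all such $b$. ∎

### B.4 Theorem 3 with Proof

*Claim: a $k$-critic recursion has error $O(k^{-3/2}\log^5k)$ at every horizon, with the stated guarantees for its Bellman equation.*

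#### B.4.1 Intuition

Promotion is unbiased, so it causes error only when the running maximum falls in the enlarged block. The error of one decoding is therefore governed by the numbers $\|e_\ell\|_\infty$. By Proposition 1, such a number is large only if mass is promoted from many blocks.

Mass can be promoted from the same height again only after a lift. A lift that reaches many occupied blocks moves the lower ones a long way upward. The total upward movement is bounded, regardless of the horizon.

#### B.4.2 Proof Overview

1. We attach to each particle a hidden exact position.
2. We define a bounded concave potential that pays for each decoding.
3. We show that lifting does not decrease the potential.
4. We bound the readout error by the decoding errors.
5. We choose the parameters and treat the Bellman equation.

#### B.4.3 Proof Details

*Proof.* Put $\kappa=1/(96\mu^2L)$, and take $m$ large enough that $\kappa>1$.

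Represent termination by an absorbing state $\dagger$ of loss $0$. Proposition 1, with $S$ a single particle, shows that decoding fixes $q^\circ$. So does lifting at $\eta=0$.

Choose any initial digests $Q_0(s)$ with $Q_0(\dagger)=q^\circ$. Define $Q_t(s)$ by averaging $Q_{t-1}(s')$ over the next state, decoding, and applying lines 2–4 of Algorithm 1. By linearity of $\mathrm{Enc}$, the critic vectors of the $Q_t$ follow the recursion. Definition 2 is the case $Q_0\equiv q^\circ$. Write $e_{\ell,t}(s)$ for the promoted masses in the computation of $Q_t(s)$.

**Step 1** (tags). For the analysis only, extend each digest to a distribution on triples $(I,z,y)$ with a *tag* $y\in I$. Initially $y=z$. The operations act as follows.

- Averaging mixes the tagged distributions.
- Promotion takes mass from a particle in proportion to its tags, and leaves the tags unchanged.
- $\mathrm{Lift}_\eta$ replaces *every* tag $y$ by $\max\{y,\eta\}$.

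A lift preserves $y\in I$. Indeed, either the particle becomes $(\{\eta\},\eta)$ with tag $\eta$, or $\eta\le\max I$.

**Step 2** (decoding raises a potential). Fix a compressed height $\ell$. For each block $J$ of height $\ell$, define
$$\nu_J=\Pr(y\in J),\qquad F_J=\Pr(y\le\max J),\qquad d_J=\Pr(y\in J,\ I\text{ has height}>\ell).$$
Put
$$\Lambda=\sum_J\min\Big\{d_J,\ \frac{F_J+N^{-4}}\kappa\Big\},\qquad\Psi=\Lambda+\frac1\kappa\Big(\mathbb E\big\lfloor y/2^\ell\big\rfloor+\frac{\mathbb Ey}N\Big).$$
The function $\Psi$ is concave in the tagged distribution, and $0\le\Psi\le1+n_\ell/\kappa$.

Decoding leaves the law of $y$ unchanged. It raises $d_J$ by exactly the $e_\ell$-mass of the particles with block $J$.

Call $J$ *exposed* if $\nu_J>(F_J+N^{-4})/\kappa$. If $J$ is not exposed, then $d_J\le\nu_J$ shows that its term in $\Lambda$ equals $d_J$ both before and after decoding. The other terms do not decrease. So $\Psi$ rises by at least the $e_\ell$-mass outside exposed blocks.

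For an exposed block,
$$F_J-\nu_J+N^{-4}<(1-1/\kappa)(F_J+N^{-4}).$$
Thus the nondecreasing quantity $F+N^{-4}$ grows by a factor of at least $e^{1/\kappa}$ across each exposed block. There are therefore at most $\kappa\ln(1+N^4)\le3\kappa L$ exposed blocks. They carry at most $6\kappa L=1/(16\mu^2)$ particles. Proposition 1 now gives
$$\|e_\ell\|_\infty\le4\mu\big(\Psi(q')-\Psi(q)\big).\tag{4}$$

**Step 3** (lifting does not lower the potential). We show that $\Psi(q'')\ge\Psi(q')$. This is trivial if $\beta=0$. Otherwise $R>N^{-2}$, and by concavity it suffices to treat the full lift.

Consider first a block with $\max J\ge\eta$. The lift leaves $F_J$ unchanged. A particle counted in $d_J$ has $I\supset J$, so it keeps its block and its tag stays in $J$. Hence the term of $J$ does not decrease.

The remaining terms of $\Lambda$ fall by at most
$$\frac1\kappa\Big(\sum_{\max J<\eta}F_J+N^{-3}\Big).$$
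Meanwhile $\mathbb E\lfloor y/2^\ell\rfloor$ rises by exactly $\sum_{\max J<\eta}F_J$. Also $\mathbb Ey/N$ rises by at least $R/N>N^{-3}$. So $\Psi$ does not decrease.

Combining this with (4), and using concavity for the averaging step, we obtain
$$\|e_{\ell,t}(s)\|_\infty\le4\mu\Big(\Psi(Q_t(s))-\mathbb E_{s'}\Psi(Q_{t-1}(s'))\Big).$$
Along a trajectory $s_0,s_1,\dots$ the right side telescopes in expectation. For every $T$,
$$\mathbb E\sum_{t=0}^{T-1}\|e_{\ell,T-t}(s_t)\|_\infty\le4\mu\Big(1+\frac{n_\ell}\kappa\Big).\tag{5}$$

**Step 4** (the readout error). Tags are no longer needed. For $x\in\{-1,0,\dots,N-1\}$, define two functions on particles:
$$g_x^+(I,z)=\begin{cases}\max I,&x\in I,\\ \max\{x,z\},&x\notin I,\end{cases}\qquad g_x^-(I,z)=\begin{cases}\min I,&x\in I,\\ \max\{x,z\},&x\notin I.\end{cases}$$
Both take values in $[0,N-1]$, and both equal $\max\{x,z\}$ on singleton blocks. Write $\langle q,g\rangle$ for the mean of $g$ under $q$.

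*Decoding.* Consider promoting a particle of height $\ell$. If $x\notin I^+$, the mean of $g_x^\pm$ is unchanged. If $x\in I^+$, the values before and after both lie in $I^+$, so they differ by at most $2^{\ell+1}$. At most four particles of height $\ell$ have $x\in I^+$. Hence
$$|\langle q'-q,\ g_x^\pm\rangle|\le8\sum_\ell2^\ell\|e_\ell\|_\infty.\tag{6}$$

*Full lift.* Let $x'=\max\{x,\eta\}$. Every particle satisfies
$$g_x^+(\mathrm{Lift}_\eta(I,z))\le g_{x'}^+(I,z),\qquad g_x^-(\mathrm{Lift}_\eta(I,z))\ge g_{x'}^-(I,z).\tag{7}$$
If $\max I<\eta$, all four quantities equal $x'$. Otherwise the particle is unchanged, and there are three cases.

- If $x\ge\eta$, then $x'=x$.
- If $x<\eta<\min I$, all four quantities equal $z$.
- If $x<\eta$ and $\eta\in I$, the left sides lie in $I$, while the right sides are $\max I$ and $\min I$.

*Partial lift.* If $x\ge\eta$, lifting does not change $g_x^\pm$. In all cases $(1-\beta)R\le2N^{-2}$. Therefore
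$$|\langle q''-\mathrm{Lift}_\eta q',\ g_x^\pm\rangle|\le\frac2N\,\mathbb 1_{x<\eta}.\tag{8}$$

Now fix $T\ge1$. Along a trajectory, set $x_0=-1$ and $x_{t+1}=\max\{x_t,\eta(s_t)\}$. Define
$$Z_t^\pm=\langle Q_{T-t}(s_t),\ g_{x_t}^\pm\rangle,\qquad\Delta_t=8\sum_\ell2^\ell\|e_{\ell,T-t}(s_t)\|_\infty+\frac2N\,\mathbb 1_{x_t<x_{t+1}}.$$
Applying (8), then (7), then (6) at $x_{t+1}$ gives
$$Z_t^+\le\mathbb E[Z_{t+1}^+\mid s_0,\dots,s_t]+\Delta_t,\qquad Z_t^-\ge\mathbb E[Z_{t+1}^-\mid s_0,\dots,s_t]-\Delta_t.$$

At the start, both $Z_0^\pm/N$ equal the readout $D$ of $Q_T(s_0)$. At the end, $Z_T^\pm=x_T$ if $Q_0(s_T)=q^\circ$, and $|Z_T^\pm-x_T|\le N$ otherwise. The sequence $x_t$ increases at most $N$ times, and $|x_T/N-M_T|\le1/N$. Summing over $t$ and using (5), we get
$$|D-V_T(s_0)|\le32\mu\sum_{\ell\text{ compressed}}\Big(\frac1{n_\ell}+\frac1\kappa\Big)+\frac3N+\Pr\big(Q_0(s_T)\ne q^\circ\big).\tag{9}$$

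**Step 5** (conclusion). There are at most $L$ compressed heights. Their values $n_\ell$ are distinct powers of two exceeding $m/2$. So the first two terms of (9) total at most
$$32\mu\Big(\frac4m+96\mu^2L^2\Big)+\frac3{m^2}=O\big(m^{-3/2}L^{7/2}\big).$$
For large $k$, take $m=\lfloor k/(8\log_2k)\rfloor$. Then $(L+1)(m+1)\le k$, and the bound is at most $\varepsilon_k$. The last term of (9) vanishes when $Q_0\equiv q^\circ$, which proves the error bound. For the finitely many remaining $k$, use $K=\{0\}$ and enlarge $C_1$.

The map $W\mapsto\Phi(h,PW)$ is continuous on the compact convex set $K^{\mathcal S}$. By Brouwer's theorem it has a fixed point. Given any fixed point $W$, choose digests $Q_0(s)$ with critic vectors $W(s)$. Every $Q_T(s)$ then has critic vector $W(s)$, so (9) gives
$$|D(W(s))-V_T(s)|\le\varepsilon_k+\Pr(s_T\ne\dagger\mid s_0=s).$$
If the chain terminates almost surely, let $T\to\infty$.

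For a general chain, take fixed points for $\gamma P$ and a convergent subsequence as $\gamma\uparrow1$. By continuity the limit is a fixed point for $P$. The values $V_\infty$ for $\gamma P$ converge to the value for $P$ by monotone convergence. So the limit satisfies the same bound. ∎

### B.5 Theorem 4 with Proof

*Claim: the best error of a $k$-critic control recursion lies between $1/(24k+24)$ and $1/(2k+2)$.*

*Proof.* The upper bound is the usual state augmentation on a grid. With $n(\cdot)$ as in B.1, let $W^j_T(s)$ be the minimum of $\mathbb E\max\{j,n(M_T)\}-j$ over policies. Then $W^k_T\equiv0$, and
$$W_T^j(s)=j'-j+\min_a\sum_{s'}P(s'|s,a)\,W_{T-1}^{j'}(s'),\qquad j'=\max\{j,n(h(s))\}.$$
This uses the $k$ critics $W^0,\dots,W^{k-1}$. By (3), the readout $(W^0+\frac12)/(k+1)$ has error at most $1/(2k+2)$.

For the lower bound, let $r=k+1$. For $0\le j\le r$, put $x_j=j/(2r)$ and $p_j=(2+x_j)/3$. Action $j$ leads to a final state of loss $x_j$ with probability $p_j$, and to a final state of loss $1$ otherwise. For each $\sigma\subseteq\{1,\dots,r\}$, let the state $s_\sigma$ have loss $0$ and action set $\{0\}\cup\sigma$. Write $w_\sigma=W_2(s_\sigma)$.

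After an earlier loss $x_i$, action $j$ gives the expected maximum
$$v_{ij}=1-p_j\big(1-\max\{x_i,x_j\}\big).$$
For $j<i$ we have $v_{ij}-v_{ii}=(p_i-p_j)(1-x_i)\ge1/(12r)$. For $j>i$, the identity $p_j(1-x_j)=(2-x_j-x_j^2)/3$ gives $v_{ij}-v_{ii}\ge1/(6r)$.

Fix $i\ge1$, and take a state of loss $x_i$ whose single action leads to a random $s_\sigma$. Its optimal value is $v_{ii}$ if $\sigma$ always contains $i$. It is at least $v_{ii}+1/(12r)$ if $\sigma$ never contains $i$. Its critics depend only on the mean of $w_\sigma$.

Suppose the error is below $1/(24r)$. Then the convex hulls of $\{w_\sigma:i\in\sigma\}$ and $\{w_\sigma:i\notin\sigma\}$ are disjoint. So some affine function $f_i$ on $\mathbb R^k$ is positive on the first and negative on the second. The map $(f_1,\dots,f_r)$ therefore takes every strict sign pattern.

Since $r>k$, there is also an identity $\sum_ib_if_i\equiv b_0$ with $(b_1,\dots,b_r)\ne0$ and $b_0\ge0$. This excludes any pattern in which $b_if_i<0$ whenever $b_i\neq0$, a contradiction. ∎
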